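# The discrete multivariate mean value theorem needs $2^{\Theta(\sqrt n)}$ neighbors per point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete multivariate mean value theorem of Talman and Yang derives a zero of a function on $\mathbb Z^n$ from a boundary condition and a sign condition on pairs of neighboring points. In Freudenthal's triangulation each point has $2^{n+1}-2$ neighbors. We let the pairs form any graph whose edges have length one in the maximum norm, and show that the least maximum degree for which the theorem remains true is $2^{\Theta(\sqrt n)}$. The lower bound needs no symmetry of the graph and already holds for direction preserving functions. The upper bound is attained by a translation invariant graph, whereas every integral triangulation has exponential degree. For locally gross direction preserving functions the answer is $2^{\Theta(n)}$. We give applications to discrete complementarity, to discrete equilibrium prices and to the game of Hex.

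*Keywords:* Discrete zero point; Mean value theorem; Sign preserving function; Lower bound; Triangulation; Hex

## 1. Introduction

A function on the integer lattice has no continuity to offer. Discrete versions of Brouwer's theorem therefore assume that the values at neighboring points do not conflict. Iimura (2003) proposed direction preservation for this purpose, and Iimura et al. (2005) proved the corresponding fixed point theorem. Yang (2009) and van der Laan et al. (2007) treated the larger class of locally gross direction preserving functions. Talman and Yang (2009) enlarged Iimura's class in another way. They only forbid a largest positive component of $f(x)$ to be negative at a neighbor of $x$, and they show that $f(x)=0^n$ then has an integral solution under the usual sign conditions on the faces of a box.

The strength of such an assumption depends on which points are neighbors. Talman and Yang first compare each point with all $3^n-1$ points at distance one in the maximum norm. They then observe that the edges of any integral triangulation are enough. With the triangulation of Freudenthal (1942) this leaves $2^{n+1}-2$ neighbors, which is also the degree of the $n$-dimensional Hex board of Gale (1979). This paper asks how far the reduction can go.

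We know of no earlier subexponential upper bound, and of no earlier superpolynomial lower bound. The strong form of the Steinhaus chessboard theorem (see Dybowski (2026) and the references there) shrinks the neighborhood for some components but keeps all $3^n-1$ neighbors for one of them. Adiprasito et al. (2022) found a subexponential construction for a different problem, the triangulation of projective space.

The closest quantitative work concerns Lipschitz functions on the cube. Azrieli and Shmaya (2013) show that an $n$-player game with two strategies per player and Lipschitz constant one has a pure $O(\sqrt{n\log n})$-equilibrium, and that an error of order $\sqrt n$ can be unavoidable. Hollender et al. (2025) and Dupré la Tour and Fujii (2025) obtain the bound $O(\sqrt{n\log n})$ in a non-additive version of the theorem of Spencer (1985). Such results bear on the *length* of the steps along which values are compared, and they do not determine the *number* of steps. A sparse graph may have long edges that vary from point to point. In the other direction, there are already $2^{\Theta(\sqrt n\log n)}$ steps that change $\sqrt n$ coordinates.

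We prove that $2^{\Theta(\sqrt n)}$ neighbors per point are necessary and sufficient, when neighbors are chosen among the points at distance one. For large $n$ we construct, for every such graph of maximum degree at most $2^{c\sqrt n}$, a function without zeros that satisfies all the hypotheses. We also show that some graph of degree at most $2^{C\sqrt n}$ admits no such function. Here $c$ and $C$ are absolute constants. For large $n$ the second graph cannot be that of a triangulation, so path following is replaced by a spectral argument. Locally gross direction preserving functions allow no such saving. Thus the two classes that Talman and Yang showed to be incomparable need very different numbers of comparisons.

Section 2 fixes the terminology. Section 3 gives the lower bounds and Section 4 the matching existence theorem. Section 5 contains three applications, and Section 6 some open questions.

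## 2. Basic concepts

Let $N=\{1,\dots,n\}$, let $e(j)$ be the $j$th unit vector and let $0^n$ be the zero vector. We write $|\cdot|$ for the Euclidean norm and $d_H(x,y)$ for the number of coordinates in which $x$ and $y$ differ. Norms of matrices are Euclidean operator norms. Points $x,y\in\mathbb Z^n$ are *cell-connected* if $\max_h|x_h-y_h|\le1$.

A *box* is a set $[l,u]=\{x\in\mathbb Z^n\mid l\le x\le u\}$, where $l,u\in\mathbb Z^n$ and $l_h<u_h$ for all $h$. A function $f$ with values in $\mathbb R^n$ satisfies the *boundary condition* for $[l,u]$ if, throughout its domain,
$$x_j=l_j\ \Rightarrow\ f_j(x)\le0,\qquad x_j=u_j\ \Rightarrow\ f_j(x)\ge0 .$$

**Definition 2.1.** A *comparison graph* is a simple undirected graph $G$ on $\mathbb Z^n$ in which adjacent points are cell-connected. Its *degree* is the largest number of neighbors of a point.

**Definition 2.2.** Along a comparison graph $G$, a function $f$ is called

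- *sign preserving* if $f_j(x)=\max_h f_h(x)>0$ implies $f_j(y)\ge0$,
- *direction preserving* if $f_j(x)f_j(y)\ge0$ for all $j\in N$,
- *locally gross direction preserving* if $f(x)\cdot f(y)\ge0$,

in each case for all adjacent $x$ and $y$ in its domain.

The first term abbreviates Talman and Yang's "positive maximum component sign preserving". The second property implies the other two.

A triangulation of $\mathbb R^n$ is *integral* if the vertices of each simplex are pairwise cell-connected integer points. Its edges form a comparison graph. Theorem 3.1 of Talman and Yang (2009) says that $f:\mathbb Z^n\to\mathbb R^n$ has a zero if it is sign preserving along such a graph and satisfies the boundary condition for a box with $u_h>l_h+1$ for all $h$.

Our counterexamples are built inside one *cell* $Q=a+\{0,1\}^n$, where $a\in\mathbb Z^n$. A *face* of $Q$ is a set $F=\{x\in Q\mid p\le x\le q\}$ with $p\le q$ in $Q$. Its dimension is the size of $I=\{i\mid p_i<q_i\}$. For $x\in F$ we define the sign vector $\hat x=2x-p-q$. It has entries $\pm1$ on $I$ and zeros elsewhere.

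**Lemma 2.3.** *Let $F$ be a face contained in $[l,u]$. Let $f:F\to\{-1,0,1\}^n\setminus\{0^n\}$ satisfy $f_j(x)\in\{0,\hat x_j\}$ for all $x$ and $j$. For $x\in\mathbb Z^n\setminus F$ put $f_j(x)=1$ if $x_j>q_j$, $f_j(x)=-1$ if $x_j<p_j$, and $f_j(x)=0$ otherwise. Then $f$ has no zero and satisfies the boundary condition for $[l,u]$. Moreover, $f_j(x)f_j(y)\ge0$ for all $j$ whenever $x$ and $y$ are cell-connected and not both in $F$.*

**Proof.** Clearly $f$ has no zero. At every point, $f_j(x)>0$ implies $x_j>p_j$, and $f_j(x)<0$ implies $x_j<q_j$. This gives the boundary condition. Let $x\notin F$ and $y$ be cell-connected. If $f_j(x)>0$, then $x_j>q_j$, so $y_j\ge q_j$ and $f_j(y)\ge0$. The case $f_j(x)<0$ is symmetric. $\square$

The following example shows that nothing is gained by thinning out the standard triangulation.

**Example 1.** In Freudenthal's triangulation, distinct $x$ and $y$ are adjacent if $y-x$ or $x-y$ lies in $\{0,1\}^n$. Delete a single edge $\{p,q\}$ of the box, with $p\le q$. Let $F$ be the face from $p$ to $q$ and write $I=\{i_0,\dots,i_{m-1}\}$. For $x\in F$ put $f(x)=\hat x_je(j)$, where $j=i_r$ and $r\equiv d_H(p,x)\pmod m$. The ends of each remaining edge in $F$ receive different indices $j$. By Lemma 2.3, $f$ extends to a function without zeros that satisfies the boundary condition and is direction preserving along all remaining edges.

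## 3. A lower bound on the number of neighbors

The main result of this section is the following.

**Theorem 3.1.** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $G$ be a comparison graph of degree at most $2^{c\sqrt n}$, and let $[l,u]$ be any box. Then some $f:\mathbb Z^n\to\{-1,0,1\}^n$ is direction preserving along $G$, satisfies the boundary condition for $[l,u]$, and has no zero. In addition, $f_j(x)=-1$ if $x_j<l_j$, and $f_j(x)=1$ if $x_j>u_j$.*

The proof has three steps. We first find a face on which short paths of $G$ change only a small fraction of the coordinates. Edges in this face can still be far longer than $\sqrt n$, so we next replace the vectors $\hat x$ by nearby vectors that vary slowly along edges. A random matrix then turns these vectors into function values.

Fix a cell $Q\subseteq[l,u]$. If $F$ is a uniformly random $m$-dimensional face of $Q$, then for $x,y\in Q$,
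$$\Pr(x,y\in F)\le 2^{m-n}(m/n)^{d_H(x,y)}. \tag{3.1}$$
Indeed, $I$ must contain every coordinate in which $x$ and $y$ differ, and the $n-m$ fixed coordinates must agree with $x$.

Let $\Delta\ge1$ bound the degree of $G$, and let $d(x,y)\le\infty$ be the distance in $G$. Put
$$\delta=10^{-6},\qquad m=\lfloor2^{-1/\delta}n\rfloor,\qquad\lambda=\log_2(3\Delta),$$
and assume that $m\ge1$.

**Lemma 3.2.** *Some $m$-dimensional face $F$ of $Q$ satisfies $d_H(x,y)\le\delta\,(m+\lambda d(x,y))$ for all $x,y\in F$.*

**Proof.** At most $2^n\Delta^r$ ordered pairs in $Q$ have $d(x,y)=r$. By (3.1), such a pair that violates the inequality lies in a random face with probability at most
$$2^{m-n}2^{-(m+\lambda r)}=2^{-n}(3\Delta)^{-r}.$$
So the expected number of violating pairs in the face is at most $\sum_{r\ge1}3^{-r}<1$. $\square$

Fix this face $F$, and regard each $\hat x$ as a vector in $\mathbb R^I=\mathbb R^m$. The next construction is a proximal map in the spirit of Moreau (1965).

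**Lemma 3.3.** *There is a map $v:F\to\mathbb R^m$ such that $|v(x)-\hat x|^2\le8\delta m$ for all $x\in F$, and $|v(x)-v(y)|^2\le\lambda$ for all adjacent $x,y\in F$.*

**Proof.** Let $F_x=\{z\in F\mid d(x,z)<\infty\}$. For a probability vector $\nu$ on $F_x$, put $\bar\nu=\sum_z\nu(z)\hat z$ and
$$\Phi_x(\nu)=|\bar\nu|^2+\lambda\sum_z\nu(z)d(x,z).$$
Let $\nu_x$ minimize $\Phi_x$, and let $v(x)=\bar\nu_x$. The point mass at $x$ has value $m$, so $\lambda\sum_z\nu_x(z)d(x,z)\le m$. Convexity and Lemma 3.2 give
$$|v(x)-\hat x|^2\le4\sum_z\nu_x(z)d_H(x,z)\le8\delta m .$$

On the segment from $\nu_x$ to any $\nu$, parametrized by $[0,1]$, the function $\Phi_x$ is quadratic. Its leading coefficient is $|\bar\nu-v(x)|^2$ and its initial slope is nonnegative. Hence
$$\Phi_x(\nu)-\Phi_x(\nu_x)\ge|\bar\nu-v(x)|^2 .$$
If $x$ and $y$ are adjacent, then $F_x=F_y$ and $|\Phi_x-\Phi_y|\le\lambda$ everywhere. Therefore
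$$2|v(x)-v(y)|^2\le\Phi_x(\nu_y)-\Phi_x(\nu_x)+\Phi_y(\nu_x)-\Phi_y(\nu_y)\le2\lambda.\qquad\square$$

The use of a random skew-symmetric matrix in the last step is modeled on the random zero-sum game of Azrieli and Shmaya (2013, Section 4).

**Lemma 3.4.** *If $\lambda\le\sqrt m/140$, there is a map $j:F\to I$ such that any adjacent $x,y\in F$ with $j(x)=j(y)=j$ have $\hat x_j=\hat y_j$.*

**Proof.** Let $A$ be a skew-symmetric $m\times m$ matrix with independent standard normal entries above the diagonal, and let $\tau=m^{3/2}/40$. For fixed vectors $z^1,\dots,z^m$, the variable $\sum_j(Az^j)_j$ is centered normal with variance at most $2\sum_j|z^j|^2$. So if $|z^j|^2\le\eta$ for all $j$, then
$$\Pr\Big(\sum_j(Az^j)_j>\tau\Big)\le\exp\Big(-\frac{\tau^2}{4m\eta}\Big)=\exp\Big(-\frac{m^2}{6400\,\eta}\Big). \tag{3.2}$$

Fix $x\in F$, and let $y$ range over $x$ and its neighbors in $F$. Consider three events:

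(a) $\|A\hat x\|_1>4\tau$;

(b) $\|A(v(x)-\hat x)\|_1\le\tau$;

(c) $\sum_j\max_y|(A(v(y)-v(x)))_j|\le\tau$.

The vector $A\hat x$ has covariance matrix $m\,\mathrm{Id}-\hat x\hat x^{\top}$. The covariance matrix of its first $m-1$ coordinates thus has determinant $m^{m-2}$. We multiply their maximal density by the volume of the $\ell_1$-ball of radius $4\tau$, and use $(m-1)!\ge\sqrt{2\pi}\,m^{m-1/2}e^{-m}$. It follows that (a) fails with probability at most
$$\frac{(8\tau)^{m-1}}{(m-1)!\,(2\pi)^{(m-1)/2}\,m^{(m-2)/2}}\le5\Big(\frac{e}{5\sqrt{2\pi}}\Big)^m\le5\cdot4^{-m}.$$

For (b), apply (3.2) to the $2^m$ choices $z^j=\pm(v(x)-\hat x)$, with $\eta=8\delta m$. The failure probability is at most $2^me^{-19m}\le4^{-m}$.

For (c), each $z^j$ is one of at most $2\Delta+1\le2^\lambda$ vectors $\pm(v(y)-v(x))$, and $\eta=\lambda$. Since $m\ge19600\lambda^2$, the failure probability is at most $2^{\lambda m}e^{-3\lambda m}\le4^{-m}$.

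The face has $2^m$ points and $7\cdot2^{-m}<1$. So we can fix $A$ such that (a), (b) and (c) hold at every $x\in F$.

Write $t^+=\max\{t,0\}$. Skew-symmetry gives $\hat x\cdot A\hat x=0$, and hence
$$\sum_j\big(\hat x_j(A\hat x)_j\big)^+=\tfrac12\|A\hat x\|_1>2\tau .$$
By (b), $\sum_j\big(\hat x_j(Av(x))_j\big)^+>\tau$. By (c), some index $j=j(x)$ then satisfies
$$\hat x_j(Av(x))_j>\max_y|(A(v(y)-v(x)))_j| .$$
Thus $\hat x_j(Av(y))_j>0$ for $y=x$ and for every neighbor $y$ of $x$ in $F$. If a neighbor $y$ has the same index $j$, then $\hat x_j$ and $\hat y_j$ both equal the sign of $(Av(y))_j$. $\square$

**Proof of Theorem 3.1.** Take $c=2^{-1/(2\delta)}/200$ and $\Delta=2^{c\sqrt n}$. For large $n$ we have $\lambda\le\sqrt m/140$. Define $f(x)=\hat x_{j(x)}e(j(x))$ on $F$. By Lemma 3.4, $f$ is direction preserving along the edges inside $F$. Its extension from Lemma 2.3 has all the stated properties. $\square$

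For locally gross direction preserving functions, and for triangulations, the obstruction is exponential.

**Theorem 3.5.** *Let $n\ge16$ and let $G$ be a comparison graph of degree at most $2^{n/16}$. For every box, some $f:\mathbb Z^n\to\mathbb R^n$ without zeros satisfies the boundary condition and is locally gross direction preserving along $G$. Moreover, $G$ does not contain the graph of any integral triangulation.*

**Proof.** Now let $m=\lfloor n/16\rfloor$. By (3.1), the expected number of edges with $d_H>m/2$ in a random $m$-dimensional face of $Q$ is at most
$$2^{n-1}\,2^{n/16}\,2^{m-n}\,4^{-m}<1.$$
Choose a face $F$ with no such edge. Adjacent points of $F$ satisfy $\hat x\cdot\hat y=m-2d_H(x,y)\ge0$. Lemma 2.3 with $f(x)=\hat x$ proves the first claim.

Suppose next that $G$ contains the graph of an integral triangulation. Write $(p+q)/2=\sum_i\beta_ix^i$ as a convex combination, with positive weights, of the vertices of one simplex. In each coordinate these vertices take one value or two consecutive values, so they all lie in $F$. Then
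$$0=\hat x^1\cdot\sum_i\beta_i\hat x^i\ge\beta_1m>0,$$
a contradiction. $\square$

Freudenthal's graph does suffice for this class, by a known argument (compare van der Laan et al., 2007). The piecewise linear extension of $f$ has a zero by the Poincaré–Miranda theorem. So $\sum_i\beta_if(x^i)=0^n$ on some simplex, with positive weights, and the inner product with $f(x^1)$ shows that $f(x^1)=0^n$. The least sufficient degree for locally gross direction preserving functions is therefore $2^{\Theta(n)}$.

## 4. A mean value theorem with few neighbors

We now show that Theorem 3.1 is sharp up to the constant in the exponent.

**Theorem 4.1.** *There is a constant $C$ such that for every $n$ some translation invariant comparison graph $G_n$ of degree at most $2^{C\sqrt n}$ has the following property. For every box $[l,u]$, every $f:[l,u]\to\mathbb R^n$ that is sign preserving along $G_n$ and satisfies the boundary condition has a zero.*

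A *labeling* of $[l,u]$ gives each point one of the labels $\pm1,\dots,\pm n$. It is *proper* if $+j$ does not occur where $x_j=l_j$, and $-j$ does not occur where $x_j=u_j$. An edge with labels $+j$ and $-j$ is *complementary*. We will construct $G_n$ so that
$$\text{every proper labeling of every box has a complementary edge.} \tag{4.1}$$

This implies the theorem. Suppose that $f$ has no zero. If $\max_hf_h(x)>0$, give $x$ the label $+j$ for a maximizing index $j$. Otherwise give it a label $-j$ with $f_j(x)<0$. The labeling is proper, and a complementary edge contradicts sign preservation.

Property (4.1) passes from a graph on $\mathbb Z^{n+1}$ to its restriction to $\mathbb Z^n\times\{0\}$. To see this, extend a labeling to $[l,u]\times\{-1,0,1\}$ by using $-(n+1)$ on the bottom layer and $n+1$ on the top layer. We may therefore assume that $n$ is odd and $n\ge3$.

Let $V=\{-M,\dots,M\}^n$, where $M$ is positive and even. Write $x\sim y$ if $\|x-y\|_1=1$. Sums over $x\sim y$ run over ordered pairs in $V$. Let $W$ be the matrix on $V$ with $W(x,y)=1/(2n)$ for $x\sim y$ and zeros elsewhere. Then $\|W\|\le1$, and we put
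$$R=\sum_{r\ge0}2^{-r}W^r .$$
For $Y,Y'\subseteq V$, let $R[Y,Y']$ be the submatrix with rows $Y$ and columns $Y'$.

The first lemma finds a small set of steps that detects any appreciable block of $R$. It uses random sampling of generators, as in Alon and Roichman (1994).

**Lemma 4.2.** *For every positive integer $L$ there is a set $S=-S\subseteq\mathbb Z^n$ of at most $80nL4^L$ vectors, each of $\ell_1$-norm at most $L$, with the following property. For any $M$, if $Y,Y'\subseteq V$ and $y'-y\notin S$ for all $y\in Y$ and $y'\in Y'$, then $\|R[Y,Y']\|\le3\cdot2^{-L}$.*

**Proof.** Choose $r\ge0$ with probability $2^{-r-1}$, and let $\mu$ be the law of simple random walk on $\mathbb Z^n$ after $\min\{r,L\}$ steps from the origin. Draw $40nL4^L$ independent samples $s^i$ from $\mu$. Let $\mu'$ be the uniform distribution on the multiset of all $\pm s^i$, and let $S$ be its support.

The Fourier transform of $\mu'$ at $\theta$ is the average of the numbers $\cos(\theta\cdot s^i)$. Its expectation is the Fourier transform of $\mu$. By Hoeffding's inequality, the two differ by more than $2^{-L-1}$ with probability at most $2e^{-5nL}$.

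Take a uniform grid in $(\mathbb R/2\pi\mathbb Z)^n$ with $32^L$ points per coordinate. Since $2\cdot32^{nL}e^{-5nL}<1$, some sample has error at most $2^{-L-1}$ on the whole grid. Both transforms are $L$-Lipschitz in the maximum norm, and $2\pi L/32^L\le2^{-L-1}$. So the error is at most $2^{-L}$ everywhere. By Plancherel's theorem, convolution with $\mu-\mu'$ has norm at most $2^{-L}$ on $\ell^2(\mathbb Z^n)$.

The matrix $\mu'(y'-y)$ vanishes on $Y\times Y'$, so the matrix $\mu(y'-y)$ has norm at most $2^{-L}$ there. Entry by entry,
$$0\le\sum_{r\le L}2^{-r}W^r(y,y')\le2\mu(y'-y).$$
These terms therefore contribute at most $2\cdot2^{-L}$ to the norm. The terms with $r>L$ contribute at most $2^{-L}$. $\square$

The second lemma separates two such sets by a function whose increments are small in a spectral sense, though not necessarily on every edge.

**Lemma 4.3.** *Let $k$ be a positive integer, and let $Y^+,Y^-\subseteq V$ be nonempty disjoint sets with $\|R[Y^+,Y^-]\|<4^{-k}$. Then there is $g:V\to\mathbb Z$ with $g\ge k$ on $Y^+$ and $g\le-k$ on $Y^-$ such that*
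$$\sum_{x\sim y}2^{|g(x)-g(y)|}\,\xi(x)\xi(y)\le16n\sum_x\xi(x)^2\quad\text{for all }\xi\in\mathbb R^V. \tag{4.2}$$

**Proof.** Let $T$ be the symmetric matrix on $Y^+\cup Y^-$ that agrees with $R$ between the two sets and vanishes within each. Then $\|4^kT\|<1$. Hence $\phi=\sum_{r\ge0}(4^kT)^r\mathbf 1$ is a positive vector with $T\phi\le4^{-k}\phi$.

Let $\phi^\pm$ be the restriction of $\phi$ to $Y^\pm$, extended by zero to $V$. Put $\alpha=R\phi^+$ and $\beta=R\phi^-$. Both are positive everywhere, and $WR=2(R-\mathrm{Id})$ gives $W\alpha\le2\alpha$ and $W\beta\le2\beta$. On $Y^+$ we have $\alpha\ge\phi$ and $\beta=T\phi$, so $\alpha/\beta\ge4^k$. Likewise $\alpha/\beta\le4^{-k}$ on $Y^-$.

Put $\theta=\sqrt{\alpha/\beta}$, $\zeta=\sqrt{\alpha\beta}$ and $g=\lfloor\log_2\theta\rfloor$. Then $g$ has the required values on $Y^\pm$, and
$$2^{|g(x)-g(y)|}\le2\Big(\frac{\theta(y)}{\theta(x)}+\frac{\theta(x)}{\theta(y)}\Big).$$
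Consequently
$$\sum_yW(x,y)\,2^{|g(x)-g(y)|}\zeta(y)\le2\Big(\frac{(W\alpha)(x)}{\theta(x)}+\theta(x)(W\beta)(x)\Big)\le8\zeta(x).$$
By Schur's test, the symmetric nonnegative matrix $W(x,y)2^{|g(x)-g(y)|}$ has norm at most $8$. This gives (4.2). $\square$

The third lemma is an approximate mean value theorem for functions that satisfy (4.2). It rests on one classical fact.

**The Bott index** (see Atiyah et al., 1964). For odd $n\ge3$ there are Hermitian matrices $\gamma_1,\dots,\gamma_n$ of order $2^{(n-1)/2}$ with $\gamma_i^2=\mathrm{Id}$ and $\gamma_i\gamma_j=-\gamma_j\gamma_i$ for $i\ne j$. Let $H(w)$ be a continuous family of invertible Hermitian matrices of any order, indexed by the unit vectors $w\in\mathbb R^n$. Its positive eigenspaces form a vector bundle on the sphere. The Chern character of this bundle, evaluated on the sphere, is an integer $\operatorname{ind}H$ with these properties.

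(i) It is unchanged by homotopies through such families and by unitary changes of basis.

(ii) It is additive under direct sums and is zero for constant families.

(iii) Replacing $w$ by $Ow$, with $O$ orthogonal, multiplies it by $\det O$.

(iv) It equals $\pm1$ for $H(w)=\sum_iw_i\gamma_i$.

Adding a rapidly growing potential to a Dirac operator is a method from scalar curvature geometry, used for Gromov's cube inequality by Wang et al. (2024). Our finite-dimensional version also draws on the spectral localizer of Loring and Schulz-Baldes (2017), the signed cube of Huang (2019), and the two pairings of a chain in Su et al. (1979).

Define
$$\varepsilon(t)=6|t|^32^{-|t|/4},\qquad\kappa=\sum_{t\in\mathbb Z}\varepsilon(t),\qquad k=\lceil20\kappa\sqrt n\,\rceil .$$

**Lemma 4.4.** *Let each of $g_1,\dots,g_n:V\to\mathbb Z$ satisfy (4.2). Suppose that $g_j\ge0$ where $x_j=M$, and $g_j\le0$ where $x_j=-M$. Then some $x\in V$ has $|g_j(x)|<k$ for all $j$.*

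**Proof.** We work with functions $\psi$ from $V$ to the space on which the $\gamma_i$ act, with $\|\psi\|^2=\sum_x|\psi(x)|^2$. Real functions on $V$ act by multiplication.

*Step 1: a family of nonzero index.* We define operators on $\mathbb C^{\{-M,\dots,M\}}$ by their action on the standard basis.

- $X^+$ exchanges the members of each pair $(-M,-M+1),\dots,(M-2,M-1)$ and sends basis vector $M$ to zero.
- $X^-$ exchanges the members of each pair $(-M+1,-M+2),\dots,(M-1,M)$ and sends basis vector $-M$ to zero.
- $E^\pm$ is the projection onto basis vector $\pm M$.
- $Z$ multiplies basis vector $t$ by $(-1)^t$.

Then $J^\pm=X^\pm\pm E^\pm$ is a Hermitian involution of trace $\pm1$. Also $ZX^\pm=-X^\pm Z$, and $ZE^\pm=E^\pm$ because $M$ is even. A subscript $i$ means that the operator acts on the $i$th coordinate of $V$.

For a unit vector $w$, let $\sigma_i$ be the sign of $w_i$, chosen arbitrarily if $w_i=0$. Put
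$$D(w)=\sqrt n\sum_i|w_i|\,\gamma_iJ_i^{\sigma_i}.$$
This family is continuous. Its summands anticommute, so $D(w)^2=n\,\mathrm{Id}$.

The involutions $J^-$ and $-J^+$ have the same trace, so they are unitarily equivalent and are joined by a path of Hermitian involutions. Moving $J^-$ along this path preserves $D^2=n\,\mathrm{Id}$ and deforms $D$ into $\sqrt n\sum_iw_i\gamma_iJ_i^+$. After diagonalizing $J^+$, this is a direct sum of families $\sqrt n\sum_i\eta_iw_i\gamma_i$, where each $\eta_i$ runs through the eigenvalues of $J^+$ with multiplicity. By (i)–(iv),
$$\operatorname{ind}D=\pm(\operatorname{tr}J^+)^n=\pm1. \tag{4.3}$$

*Step 2: the potential.* For real $a$ put
$$\rho(a)=\max\{1-|a|/k,\ 1/k\},\qquad b(a)=\operatorname{sgn}(a)\big(\rho(a)^{-2}-1\big).$$
Suppose that $|a-a'|\le t$, where $t$ is a nonnegative integer. The ratio of $\rho(a)$ and $\rho(a')$, in either order, is at most $1+t$. Between $a$ and $a'$ the function $\rho$ is smallest at an endpoint. The function $b$ is continuous and piecewise smooth, with $|b'|\le2\rho^{-3}/k$. Hence
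$$|b(a)-b(a')|\le\frac{2t(1+t)^{3/2}}k\big(\rho(a)\rho(a')\big)^{-3/2}\le\frac{6t^3}k\big(\rho(a)\rho(a')\big)^{-3/2}. \tag{4.4}$$

Fix $s\in[0,1]$, and set
$$b_j(x)=b(sg_j(x)),\qquad\omega_j(x)=1+|b_j(x)|=\rho(sg_j(x))^{-2}.$$
The operators $\Gamma_j=\gamma_jZ_j$ are anticommuting Hermitian involutions, and they commute with multiplication by functions. So $U_s=\sum_j\Gamma_jb_j$ is Hermitian and $U_s^2=\sum_jb_j^2$.

Write $D(w)=D'+D''$, where
$$D'=\sqrt n\sum_i|w_i|\gamma_iX_i^{\sigma_i},\qquad D''=\sqrt n\sum_iw_i\gamma_iE_i^{\sigma_i}.$$
The summands of $D'$ anticommute, so $\|D'\|\le\sqrt n$. Moreover $D'$ anticommutes with every $\Gamma_j$. Direct multiplication gives
$$D'U_s+U_sD'=\sum_j\Gamma_j(b_jD'-D'b_j),\qquad D''U_s+U_sD''=2\sqrt n\sum_iw_iE_i^{\sigma_i}b_i .$$
The second operator is positive semidefinite, by the signs of $g_i$ where $x_i=\pm M$.

Fix $\psi\ne0$ and let $\Omega=\sum_j\|\omega_j\psi\|^2$. Since $1\le\omega_j^2\le2(1+b_j^2)$, we have $n\|\psi\|^2\le\Omega$ and
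$$\|(D(w)+U_s)\psi\|^2\ge\frac\Omega2-\Big|\sum_j\big\langle\psi,\Gamma_j(b_jD'-D'b_j)\psi\big\rangle\Big|. \tag{4.5}$$

*Step 3: the error term.* Let $D'(x,y)$ be the block of $D'$ at $(x,y)$. It vanishes unless $x\sim y$. The corresponding block of $b_jD'-D'b_j$ is $c_j(x,y)D'(x,y)$, where $c_j(x,y)=b_j(x)-b_j(y)$. Write $t=|g_j(x)-g_j(y)|$ and $P=\omega_j(x)\omega_j(y)$. By (4.4),
$$|c_j(x,y)|\le\varepsilon(t)\,2^{t/4}P^{3/4}/k .$$
Call $(x,y)$ *gentle for $j$* if $2^t<P$, and *steep for $j$* otherwise. Then
$$|c_j|\le\varepsilon(t)P/k\ \text{ on gentle pairs},\qquad c_j^2\le\kappa^2\,2^tP/k^2\ \text{ on steep pairs}. \tag{4.6}$$

Consider the gentle pairs for a fixed $j$. The value $c_j/P$, and whether the pair is gentle, depend only on $g_j(x)$ and $g_j(y)$. Let $\Pi_a$ be multiplication by the indicator of $\{g_j=a\}$. The gentle part of $b_jD'-D'b_j$ has the form
$$\omega_j\Big(\sum_{t\in\mathbb Z}\sum_{a\in\mathbb Z}\chi(a,t)\,\Pi_aD'\Pi_{a+t}\Big)\omega_j,\qquad|\chi(a,t)|\le\varepsilon(t)/k .$$
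For fixed $t$, the terms of the inner sum act on mutually orthogonal subspaces and have mutually orthogonal ranges. That sum thus has norm at most $\sqrt n\,\varepsilon(t)/k$. Summing over $t$ and $j$, the gentle pairs contribute at most $\kappa\sqrt n\,\Omega/k$ to the error in (4.5).

For the steep pairs we sum over $j$ first. Let $\tilde c_j$ equal $c_j$ on pairs steep for $j$, and zero elsewhere. By anticommutation, the matrix $\sum_j\tilde c_j(x,y)(-1)^{x_j}\gamma_j$ has norm $(\sum_j\tilde c_j(x,y)^2)^{1/2}$. By the Cauchy–Schwarz inequality, the steep pairs contribute at most
$$\Big(\sum_{x\sim y}\|D'(x,y)\|^2|\psi(x)||\psi(y)|\Big)^{1/2}\Big(\sum_j\sum_{x\sim y}\tilde c_j(x,y)^2|\psi(x)||\psi(y)|\Big)^{1/2}.$$
The symmetric matrix with entries $\|D'(x,y)\|^2$ has row sums at most $n\sum_iw_i^2=n$. So the first sum is at most $n\|\psi\|^2\le\Omega$. By (4.6), and by (4.2) with $\xi=\omega_j|\psi|$, the second sum is at most $16n\kappa^2\Omega/k^2$. The steep pairs therefore contribute at most $4\kappa\sqrt n\,\Omega/k$.

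The total error is at most $5\kappa\sqrt n\,\Omega/k\le\Omega/4$. By (4.5), $D(w)+U_s$ is invertible for all $w$ and all $s\in[0,1]$.

*Step 4: conclusion.* Suppose that every $x$ has $|g_j(x)|\ge k$ for some $j$. Then all eigenvalues of $U_1$ have absolute value at least $k^2-1>\sqrt n=\|D(w)\|$. So $rD(w)+U_1$ is invertible for all $r\in[0,1]$. Since $U_0=0$, the family $D$ is homotopic to $D+U_1$, and hence to the constant family $U_1$. This contradicts (4.3). $\square$

**Proof of Theorem 4.1.** Let $L=2k+2$, and take $S$ from Lemma 4.2. Join distinct cell-connected points $x$ and $y$ in $G_n$ if the support of $x-y$ is contained in the support of some vector of $S$. This graph is translation invariant. Its degree is at most
$$3^L|S|\le80nL\,12^L=2^{O(\sqrt n)}.$$

Suppose that a proper labeling of $[l,u]$ has no complementary edge. Let $A_j^+$ consist of the points labeled $+j$ and all $x\in\mathbb Z^n$ with $x_j>u_j$. Let $A_j^-$ consist of the points labeled $-j$ and all $x$ with $x_j<l_j$. These $2n$ sets cover $\mathbb Z^n$.

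If $x\in A_j^+$ and $y\in A_j^-$, then $x_j>l_j$ and $y_j<u_j$. If the two points are also cell-connected, then $x_j\le u_j$ and $y_j\ge l_j$, so they are points of the box with labels $+j$ and $-j$. Hence $A_j^+$ and $A_j^-$ are disjoint, and no edge of $G_n$ joins them.

Let $\pi(x)=(\lfloor x_1/L\rfloor,\dots,\lfloor x_n/L\rfloor)$ and $Y_j^\pm=V\cap\pi^{-1}(A_j^\pm)$. Choose $M$ so large that, for every $j$, the set $Y_j^\pm$ contains all points of $V$ with $x_j=\pm M$. If $y-x\in S$, then $\pi(x)$ and $\pi(y)$ are equal or adjacent in $G_n$. So Lemma 4.2 gives
$$\|R[Y_j^+,Y_j^-]\|\le3\cdot2^{-L}<4^{-k}.$$

Lemma 4.3 now supplies functions $g_1,\dots,g_n$ that meet the hypotheses of Lemma 4.4. But the sets $Y_j^\pm$ cover $V$, so every $x\in V$ has $|g_j(x)|\ge k$ for some $j$. This contradiction proves (4.1). $\square$

## 5. Applications

In this section $G_n$ is the graph constructed above. We call a comparison graph *thin* if $n\ge n_0$ and its degree is at most $2^{c\sqrt n}$, with the constants of Theorem 3.1.

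We begin with the discrete complementarity problem. Given $f:\mathbb Z^n_+\to\mathbb R^n$, it asks for $x\in\mathbb Z^n_+$ with $f(x)\ge0^n$ and $x\cdot f(x)=0$.

**Theorem 5.1.** *Let $u$ be a positive integer vector such that $f_j(x)\ge0$ whenever $0^n\le x\le u$ and $x_j=u_j$. Suppose that for all $x,y\in\mathbb Z^n_+$ adjacent in $G_n$,*
$$x_j>0\ \text{ and }\ f_j(x)=\max_{h:\,x_h>0}f_h(x)>0\quad\text{imply}\quad f_j(y)\ge0 .$$
*Then the complementarity problem has a solution. The statement is false if $G_n$ is replaced by any thin graph.*

**Proof.** Suppose that $[0^n,u]$ contains no solution. If $f_h(x)>0$ for some $h$ with $x_h>0$, label $x$ by $+j$, where $j$ attains the displayed maximum. Otherwise some $f_j(x)$ is negative, since $x$ is not a solution, and we use the label $-j$. This labeling is proper and has no complementary edge, contrary to (4.1).

For a thin graph, take $f$ from Theorem 3.1 for the box $[0^n,u]$. If $x\in\mathbb Z^n_+$ and $f(x)\ge0^n$, then some $f_j(x)$ is positive. The boundary condition gives $x_j>0$, so $x\cdot f(x)>0$. $\square$

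Talman and Yang (2009, Definition 4.1) also require $f_j(x)f_j(y)\ge0$ when $x_j=0$. Theorem 5.1 needs no such condition.

Next consider a market for $n$ indivisible goods, described by an excess demand function $z:\mathbb Z^n_+\to\mathbb Z^n$. We take $z$ as the primitive and do not derive it from utilities. Following Talman and Yang, assume that $z_j(p)>0$ when $p_j=0$, and that for some integer $\bar p>1$ we have $z_j(p)<0$ when $p_j\ge\bar p$.

**Theorem 5.2.** *Under these assumptions, if $-z$ is sign preserving along $G_n$, then some integer price vector $p$ satisfies $z(p)=0^n$. The statement is false if $G_n$ is replaced by any thin graph.*

**Proof.** Apply Theorem 4.1 to $-z$ on $\{0,\dots,\bar p\}^n$. For a thin graph, take $f$ from Theorem 3.1 for the box $\{1,2\}^n$, and put $z=-f$ and $\bar p=3$. $\square$

Finally, call a comparison graph a *Hex board* if the following holds. Whenever a box $[l,u]$ is colored with the colors $1,\dots,n$, there is a color $j$ and a path of that color from the face $x_j=l_j$ to the face $x_j=u_j$. Gale (1979) showed that Freudenthal's graph is a Hex board.

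**Theorem 5.3.** *The least degree of an $n$-dimensional Hex board is $2^{\Theta(\sqrt n)}$.*

**Proof.** Suppose that a coloring has no such path in $G_n$. Label a point of color $j$ by $-j$ if a path of that color joins it to the face $x_j=l_j$, and by $+j$ otherwise. This is a proper labeling without complementary edges, contrary to (4.1).

For a thin graph, take $f$ from Theorem 3.1 and color each $x$ by an index $j$ with $f_j(x)\ne0$. Along a path of color $j$, the component $f_j$ has a constant nonzero sign. By the boundary condition, the path cannot join the two faces. $\square$

## 6. Concluding remarks

Among graphs of cell-connected pairs, the least degree that supports the discrete multivariate mean value theorem is $2^{\Theta(\sqrt n)}$. This holds for the class of Talman and Yang and for the smaller class of Iimura, whereas locally gross direction preserving functions need degree $2^{\Theta(n)}$.

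The results are asymptotic. Our constants $c$ and $C$ are very far apart, and they give no improvement in small dimensions. The graph $G_n$ is obtained by sampling, and the proof of Theorem 4.1 provides no path to the zero. An explicit graph of comparable degree, together with an analogue of the $2n$-ray algorithm on it, would be of interest. We also do not know whether Theorem 3.1 remains true when only the average degree within a cell is bounded.
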